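\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algorithmic,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newproof{pot}{Proof of Theorem \ref{th:main}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{A state evolution for the randomized block subsampling Kaczmarz-Motzkin method on tall incoherent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized block subsampling Kaczmarz-Motzkin method samples $\beta$ equations and projects onto the $\delta$ most violated ones. We determine its error curve for consistent systems satisfying deterministic conditioning and incoherence assumptions with parameters $\kappa$ and $\eta$. From every initial guess, the error norm and the distribution of the residual entries follow a time-changed gradient flow of an explicit convex function, up to an additive error $C(\kappa\beta/\delta)^C\eta^c$. Two laws hold to this accuracy. For a Gaussian initial error, the speed-up over the randomized Kaczmarz method is given by Gaussian order statistics and does not depend on the matrix. This yields the sharp form of the dynamic range conjecture in our regime, and the optimal ratio $\beta/\delta$ for a linear cost. For an arbitrary initial error, the convergence rate is at most $16$ times that of the first iteration. Moreover, if $\beta/\delta$ is large and $\eta$ is then small enough, the method converges from every initial guess at almost $4\delta$ times the Strohmer-Vershynin rate.
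\end{abstract}

\begin{keyword}
Kaczmarz method; Motzkin method; subsampling strategy; state evolution; universality
\MSC[2010] 65F10, 65F20, 60F05
\end{keyword}

\end{frontmatter}

\section{Introduction}

We are concerned with a consistent linear system
\begin{align}
Ax=b, \label{eq:system}
\end{align}
in which $A\in\R^{m\times n}$ has full column rank, and we write $x^\star$ for its solution. The randomized Kaczmarz (RK) method \cite{SV} projects the iterate onto one random equation, and the randomized block Kaczmarz (RBK) method \cite{NT} onto several. The sampling Kaczmarz-Motzkin (SKM) method \cite{DHN} uses the most violated equation of a random sample. In 2022, Zhang and Li \cite{ZL} unified these methods in the randomized block subsampling Kaczmarz-Motzkin (RB-SKM) method, which samples $\beta$ equations and projects onto the $\delta$ most violated ones. They left open how to choose $\beta$ and $\delta$. To answer this, one has to know how much the greedy selection gains over a whole run.

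The usual analyses have two limitations. The first is that they consider one iteration at a time. The convergence factor then involves either the worst possible residual \cite{Nutini}, or the dynamic range of the current residual \cite{HN,HM,ZL}, which depends on the unknown trajectory. For the RB-SKM method the dynamic range is
\begin{align}
\xi_k=\frac{\sum_{\tau}\|A_\tau x^k-b_\tau\|^2}{\sum_{\tau}\min_{i\in\I(\tau)}(A^{(i)}x^k-b^{(i)})^2}, \label{eq:xi}
\end{align}
where $\tau$ runs over the samples and $\I(\tau)$ is the selected block. The second limitation is that the logarithmic estimates of the dynamic range in \cite{HN,HM,ZL} are for Gaussian matrices, assume that the iterate is independent of many rows, and lose a factor $n$. It is conjectured there that this factor can be removed; in \cite{ZL} the conjecture is $\xi_k=\mathcal{O}((\beta-\delta)/\log(\beta-\delta))$.

More precise results exist for related iterations. Derezi\'nski and Rebrova \cite{DR} obtained sharp rates for random sketches, and Paquette et al.\ \cite{PPAP} derived deterministic error curves for stochastic gradient descent on least squares problems. In both works the sampling ignores the residual. For smooth nonlinear losses and fresh independent data, scaling limits are known for Gaussian data \cite{BGJ}. Gheissari and Jagannath \cite{GJ} extended them to mixtures of product distributions and starting points with no large coordinate, and showed that they can fail for other starting points. The RB-SKM method, however, uses a discontinuous ranking of the rows of one fixed matrix.

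In this paper, we describe the whole run of the RB-SKM method by a deterministic differential equation, which we call its state evolution. No randomness of $A$ and no restriction on $x^0-x^\star$ are needed. We assume that $A$ is $(\kappa,\eta)$-regular in the sense of Definition \ref{def:reg}, where $\kappa$ controls the conditioning and $\eta$ the coherence. For Gaussian matrices, for example, $\kappa$ is bounded and $\eta\to0$ when $m\gg n\gg\delta^2\log m$. The description has an additive error $\varepsilon_*=C(\kappa\beta/\delta)^C\eta^c$, uniformly in the iteration number (Theorem \ref{th:main}). It has the following consequences for regular matrices.
\begin{itemize}
\item If the initial error is an isotropic Gaussian vector, then, to accuracy $\varepsilon_*$, one iteration is worth $\delta\psi_{\beta,\delta}$ RK iterations. Here $\psi_{\beta,\delta}$ is independent of the matrix and is asymptotic to $2\log(\beta/\delta)$ (Theorem \ref{th:random}). This gives the limit of $\xi_k$ and the optimal ratio $\beta/\delta$ for a linear cost.
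\item For every initial error, the rate down to accuracy $\varepsilon_*$ is at most $16$ times the rate of the first iteration, up to an explicit prefactor (Theorem \ref{th:16}). So the method does not recover from a residual that is unfavorable to greed.
\item If $\beta/\delta$ is large and $\eta$ is then small enough, the mean squared error decays from every initial guess, and for all $k$, at almost $4\delta$ times the rate in \cite{SV}. The constant $4$ cannot be improved (Theorem \ref{th:4}).
\end{itemize}

Section \ref{sec:se} states and proves the state evolution. Section \ref{sec:impact} derives its consequences, and Section \ref{sec:end} records what remains open.

\section{State evolution of the RB-SKM method}
\label{sec:se}

We begin with notation. The $i$th row of $A$ is $A^{(i)}$, and $A_\tau$ consists of the rows indexed by $\tau\subseteq[m]$. We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_*$ for the nuclear norm. The symbol $\E$ is the expectation over the samples and the initial guess, and $\E^k$ is conditioned on everything up to $x^k$. The method is recalled in Algorithm \ref{alg}.

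\begin{algorithm}
\caption{The RB-SKM method \cite{ZL}}
\label{alg}
\begin{algorithmic}[1]
\STATE{Input: $1\le\delta\le\beta\le m$ and $x^0\in\R^n$.}
\FOR{$k=0,1,2,\ldots$}
\STATE{Draw a uniformly random set $\tau_k\subseteq[m]$ with $\beta$ elements.}
\STATE{Let $\I_k$ contain the $\delta$ indices $i\in\tau_k$ with largest $|A^{(i)}x^k-b^{(i)}|$, breaking ties by index.}
\STATE{Set $x^{k+1}=x^k+A_{\I_k}^\dagger(b_{\I_k}-A_{\I_k}x^k)$.}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Multiplying \eqref{eq:system} by a scalar does not change the iterates, so we assume $\|A\|_F^2=m$. We put
$$e^k=x^k-x^\star,\qquad \alpha=\delta/n,\qquad \rho=\beta/\delta,\qquad u_i=\sqrt n\,(A^{(i)})^T.$$
We regard $u=u_i$ as a function on the probability space $\Omega=[m]\times[0,1]$ with the uniform measure. The second factor carries a standard normal variable $g$. Averages over $\Omega$ are written $\av{\cdot}$, and $\|R\|_{L^2}=\av{|R|^2}^{1/2}$. The quadratic Wasserstein distance between the laws of two functions on $\Omega$ is $\mathcal{W}(R,R')$. The matrix $\Sigma=\av{uu^T}=\frac nmA^TA$ has trace $n$ and eigenvalues $\lambda_1,\ldots,\lambda_n$, the smallest of which is $\lambda\le1$.

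\begin{definition}
\label{def:reg}
Let $\kappa\ge2$ and $0<\eta\le1/2$. The matrix $A$ is \emph{$(\kappa,\eta)$-regular} for the block size $\delta$ if
\begin{itemize}
\item[(R1)] $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$;
\item[(R2)] $\delta\le\eta n$, and $\|A_\I A_\I^T-I\|\le\eta$ whenever $|\I|=\delta$;
\item[(R3)] $\av{|u^TBu-\tr(B\Sigma)|}\le\eta n\|B\|$ for every symmetric matrix $B$;
\item[(R4)] $\av{(u^Tx)^2\mathbf{1}_{\{|u^Tx|>K\}}}\le\kappa/K+\eta$ for every unit vector $x$ and every $K>0$.
\end{itemize}
\end{definition}

Condition (R3) is a deterministic version of the concentration of quadratic forms behind the Marchenko-Pastur law \cite{Yaskov}. By duality, it implies
\begin{align}
\|\av{fuu^T}-\av{f}\Sigma\|_*\le2\eta n\max|f| \label{eq:dual}
\end{align}
for every complex function $f$ on $[m]$.

\begin{lemma}
\label{lem:examples}
Let $A$ be a multiple of $ZH$, where $Z\in\R^{m\times n}$ has i.i.d.\ entries with mean $0$, variance $1$ and sub-Gaussian norm at most $K_0$, and $H\in\R^{n\times n}$ has condition number at most $K_0$. There is $C_0=C_0(K_0)$ such that, if $\eta=C_0(n/m+\delta^2\log m/n)^{1/4}\le1/2$, then $A$ is $(C_0,\eta)$-regular with probability at least $1-\eta$.
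\end{lemma}

\begin{proof}
Constants here depend on $K_0$, and the standard inequalities used are in \cite{Vershynin}. Normalize $\|H\|_F^2=n$ and let $v_i^T$ be the rows of $ZH$. By the Hanson-Wright inequality, with probability $1-\mathcal{O}(1/m)$ we have $|v_i^Tv_j-n\mathbf{1}_{\{i=j\}}|\le C\sqrt{n\log m}$ for all $i,j$. Hence the $u_i$ equal the $v_i$ up to a common factor $1+\mathcal{O}(\sqrt{\log m/n})$, and Gershgorin's theorem gives (R2).

With probability $1-\mathcal{O}(e^{-n})$, the singular values of $Z$ are $\sqrt m+\mathcal{O}(\sqrt n)$, which gives (R1), and a union bound yields $\|Z_J\|^2\le C(n+|J|\log(em/|J|))$ for all $J\subseteq[m]$. Applying this to $J=\{i:|u_i^Tx|>K\}$, which has at most $Cm/K^2$ elements, gives (R4).

Finally, $v_i^TBv_i$ has variance at most $Cn\|B\|^2$. With independent random signs $\epsilon_i$, symmetrization and contraction give
$$\E\sup_{\|B\|\le1}\av{|v^TBv-\tr(BH^TH)|}\le C\sqrt n+2\E\Big\|\frac1m\sum_i\epsilon_i(v_iv_i^T-H^TH)\Big\|_*\le C\sqrt n+Cn\sqrt{\frac nm},$$
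since $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$. Centering at the empirical mean costs a factor $2$, and Markov's inequality gives (R3).
\end{proof}

\begin{remark}
\label{rem:array}
There are also explicit examples. Suppose that $u_i\in\{\pm1\}^n$ and that any four columns contain each sign pattern equally often. This is possible with $m=\mathcal{O}(n^2)$ \cite{ABI}. Then $\Sigma=I$, $\av{(u^Tx)^4}\le3\|x\|^4$, and $u^TBu$ has variance at most $2n\|B\|^2$. So $A$ is $(2,\sqrt{2/n})$-regular for $\delta=1$ and $n\ge8$.
\end{remark}

Next, we express the selection rule through a norm; for $\delta=1$ its weights appear in \cite{DHN}. Rank the rows by decreasing absolute residual, and let $p_j$ be the probability that the row of rank $j$ is selected. The $p_j$ depend only on $m,\beta,\delta$. They are nonincreasing, are at most $\beta/m$, and sum to $\delta$. Thus $W(t)=(m/\delta)p_{\lceil mt\rceil}$ is nonincreasing on $(0,1]$, with $0\le W\le\rho$ and $\int_0^1W=1$. A \emph{weight} is a function on $\Omega$ with the same law as $W$. Define
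$$N(R)^2=\sup_{w\text{ a weight}}\av{wR^2}=\int_0^1W(t)Q_R(t)^2\,dt,\qquad \psi=N(g)^2,$$
where $Q_R$ is the decreasing rearrangement of $|R|$. The supremum is attained by any weight ordered like $|R|$, which we call optimal. So $N$ is a norm depending only on the law of $|R|$, and $\|R\|_{L^2}\le N(R)\le\sqrt\rho\,\|R\|_{L^2}$. If $w,w'$ are optimal for $R,R'$, the Cauchy-Schwarz inequality gives
\begin{align}
\av{(wR-w'R')(R-R')}\ge(N(R)-N(R'))^2. \label{eq:mono}
\end{align}
For $x\in\R^n$ we write $N(x)=N(u^Tx)$ and $G(x)=\av{w_x\,(u^Tx)\,u}$, where $w_x$ equals $W(j/m)$ on the row of rank $j$ for the residual $Ax$. If $\I$ is the block selected for this residual, then
\begin{align}
\E\|A_\I x\|^2=\alpha N(x)^2,\qquad \E A_\I^TA_\I x=\alpha G(x). \label{eq:means}
\end{align}

Now we define the state evolution. A \emph{state} is a pair $X=(y,d)\in\R^n\times(0,\infty)^n$. It represents an error with mean $y$ and with fluctuations of variance $d_j^2/n$ along the $j$th eigenvector of $\Sigma$. We use the inner product $X\cdot X'=y^Ty'+d^Td'/n$ and its norm $\|X\|$. With $q_j=\lambda_j/n$, so that $\sum_jq_j=1$, put
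$$s^2=\sum_jq_jd_j^2,\qquad \bar d=\prod_jd_j^{q_j}\le s,\qquad R_X=u^Ty+sg,\qquad N_X=N(R_X).$$
Let $\varphi_X(r)=rW(\av{\mathbf{1}_{\{|R_X|\ge|r|\}}})$. This function is odd and nondecreasing. Since $R_X$ has a density, $\varphi_X(R_X)$ is $R_X$ times an optimal weight. Set
$$G_X=\av{u\varphi_X(R_X)},\qquad h_X=\av{g\varphi_X(R_X)}/s.$$
The state evolution is the system
\begin{align}
\dot y=-G_X,\qquad \dot d_j=\lambda_j\Big(\frac{N_X^2}{2d_j}-h_Xd_j\Big),\quad j=1,\ldots,n. \label{eq:flow}
\end{align}
Along a solution $X_t$ we write $N_t,G_t,h_t,s_t$. The next lemma identifies \eqref{eq:flow} as a gradient flow. Its last assertion is the known monotonicity of the Rayleigh quotient for homogeneous flows \cite{BB}.

\begin{lemma}
\label{lem:flow}
Assume (R1). The functions $N_X$ and $P(X)=N_X^2/\bar d$ are convex, continuously differentiable and homogeneous of degree one, and
\begin{align}
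\lambda\|X\|^2\le N_X^2\le\kappa\rho\|X\|^2,\qquad s\sqrt\psi\le N_X,\qquad 0\le h_Xs\le\sqrt\psi\,N_X. \label{eq:basic}
\end{align}
System \eqref{eq:flow} is $\dot X=-\frac12\bar d\,\nabla P(X)$, and it has a unique solution for $t\ge0$ from every state. Along it, $\frac{d}{dt}\|X_t\|^2=-N_t^2$, and $P(X_t)/\|X_t\|$ is nonincreasing.
\end{lemma}

\begin{proof}
The map $(y,s)\mapsto N(u^Ty+sg)$ is a norm that is even in $y$ and in $s$ separately. So it is nondecreasing in $s\ge0$ and is at least $s\sqrt\psi$. The other bounds in \eqref{eq:basic} follow from $\|R_X\|_{L^2}^2=y^T\Sigma y+s^2$, the monotonicity of $\varphi_X$, and the Cauchy-Schwarz inequality.

The same inequality shows that $(G_X,h_Xs)/N_X$ is a subgradient of this norm. It is continuous for $s>0$ by dominated convergence, because $W$ has finitely many jumps and $R_X$ has a density. So it is the gradient. Since $s$ is a norm of $d$ and $\bar d$ is concave, $N_X$ and $P$ are convex. The chain rule shows that \eqref{eq:flow} is
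\begin{align}
\dot X=-N_X\nabla N_X+\tfrac12N_X^2\nabla\log\bar d=-\tfrac12\bar d\,\nabla P. \label{eq:gradient}
\end{align}
Euler's identity $X\cdot\nabla P=P$ now gives $\frac d{dt}\|X\|^2=-N_X^2$ and
$$\frac d{dt}\log\frac{P}{\|X\|}=-\frac{\bar d}{2P}\Big(\|\nabla P\|^2-\frac{P^2}{\|X\|^2}\Big)\le0.$$
Hence, on bounded time intervals, $\|X\|$ is bounded above and below and $\bar d=N_X^2/P$ is bounded below. A local solution therefore stays in a compact set of states and extends to all times. It is unique because it is a time change of the gradient flow of a convex function.
\end{proof}

Our main result is as follows.

\begin{theorem}
\label{th:main}
There are absolute constants $C\ge1$ and $0<c\le1/4$ with the following property. Let $A$ be $(\kappa,\eta)$-regular for the block size $\delta$, and put $\varepsilon_*=C(\kappa\rho)^C\eta^c$. Suppose that
$$e^0=y_0+\sigma\gamma/\sqrt n,\qquad \|y_0\|^2+\sigma^2=1,$$
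where $y_0$ and $\sigma\ge0$ are deterministic, and $\gamma\sim\mathcal{N}(0,I_n)$ is independent of the samples. Let $X_t$ solve \eqref{eq:flow} from $y=y_0$ and $d_1=\cdots=d_n=s_0:=\max\{\sigma,\eta^c\}$. Then, for every $k\ge0$,
$$\E\big(\|e^k\|-\|X_{k\alpha}\|\big)^2+\E\,\mathcal{W}\big(u^Te^k,R_{X_{k\alpha}}\big)^2\le\varepsilon_*^2.$$
\end{theorem}

The case $\sigma=0$ covers every deterministic initial guess, after scaling. The proof has three parts. We compute the mean and covariance of one step. We then show that the accumulated sampling noise acts on the rows like a Gaussian variable. Finally, \eqref{eq:mono} prevents the approximation errors from being amplified.

In the rest of this section, $A$ is $(\kappa,\eta)$-regular and $L\ge\kappa\rho$ is a parameter. We write $a\lesssim b$ if $a\le C_1L^{C_1}b$, and we call a quantity \emph{small} if it is $\lesssim\eta^{c_1}$. Here $C_1,c_1>0$ are absolute constants that may change from line to line and do not depend on $c$. Note that $1/n\le\alpha\le\eta$. We use two rules.
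\begin{itemize}
\item A quantity that is $\lesssim K^{C_1}\eta^{c_1}+K^{-c_1}$ for all $K\ge1$ is small, since $K$ can be taken to be a suitable negative power of $\eta$.
\item If $\E|Y|$ is small and $\E Y^4\lesssim1$, then $\E Y^2$ is small, by H\"older's inequality.
\end{itemize}

\begin{lemma}
\label{lem:step}
Let $\|x\|=1$, let $\I\subseteq\tau$ be the block selected for the residual $Ax$, and let $D=A_\I^\dagger A_\I x$. Then
$$\|\E D-\alpha G(x)\|+\Big\|\mathrm{Cov}(D)-\frac\alpha nN(x)^2\Sigma\Big\|_*+\E\|D\|^4\lesssim\alpha\eta^{1/5}.$$
\end{lemma}

\begin{proof}
Let $\widetilde D=A_\I^TA_\I x$ and $K=\eta^{-1/5}$. By (R2), $\|(A_\I A_\I^T)^{-1}-I\|\le2\eta$. Also $\E\|A_\tau v\|^2\lesssim\alpha$ for every unit vector $v$. Therefore
$$|\E v^T(D-\widetilde D)|\le2\eta\,\E\|A_\tau v\|\|A_\tau x\|\lesssim\alpha\eta,\qquad \E\|DD^T-\widetilde D\widetilde D^T\|_*\lesssim\alpha\eta.$$
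Together with \eqref{eq:means}, this proves the bound on the mean and gives $\|\E D\|^2\lesssim\alpha^2$.

Number the rows by rank and put $v_i=(A^{(i)}x)(A^{(i)})^T$. For $i<j$, both rows are selected exactly when both are sampled and at most $\delta-2$ other sampled rows precede $j$. The probability of this depends only on $j$, is nonincreasing in $j$, and is at most $(\beta/m)^2$. So it equals $\sum_{l\ge j}\pi_l$ for some $\pi_l\ge0$ with $\sum_l\pi_l\le(\beta/m)^2$. Thus
$$\E\widetilde D\widetilde D^T=\frac\alpha n\av{w_x(u^Tx)^2uu^T}+\sum_l\pi_l\Big[\Big(\sum_{i\le l}v_i\Big)\Big(\sum_{i\le l}v_i\Big)^T-\sum_{i\le l}v_iv_i^T\Big].$$
Each bracket has nuclear norm at most $2\|A\|^4\le2(\kappa m/n)^2$, so the last sum has nuclear norm $\lesssim\alpha^2$. In the first term, use \eqref{eq:dual} where $|u^Tx|\le K$, and use (R4) and $\|u_i\|^2\le2n$ elsewhere. This gives
$$\|\av{w_x(u^Tx)^2uu^T}-N(x)^2\Sigma\|_*\lesssim n(K^2\eta+K^{-1}+\eta),$$
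and the covariance bound follows.

Finally, let $B=\sum_{i\in\tau}(A^{(i)}x)^2\mathbf{1}_{\{|u_i^Tx|>K\}}$. Then $\|D\|^2\le\min\{1,2\alpha K^2+2B\}$, so $\|D\|^4\le16\alpha^2K^4+4B$. By (R4), $\E B\lesssim\alpha(K^{-1}+\eta)$, which completes the proof.
\end{proof}

The next lemma adapts the characteristic function proof of the martingale central limit theorem \cite{HH}. A scalar limit theorem would not be enough, because we need the $n$-dimensional drift in the Euclidean norm.

\begin{lemma}
\label{lem:closure}
Let $z_j=\zeta_1+\cdots+\zeta_j$, $0\le j\le J$, be a martingale in $\R^n$, and put $z=z_J$. Write $\E_{j-1}$ for the conditional expectations and $Q_j=\E_{j-1}\zeta_j\zeta_j^T$. Suppose that there are deterministic matrices $V_j\succeq0$ and numbers $\epsilon_j$ with small sum such that, almost surely,
$$\|Q_j-V_j\|_*+\E_{j-1}\|\zeta_j\|^4\le\epsilon_j,\qquad \sum_j\|V_j\|\lesssim\frac1n,\qquad \max_j\|V_j\|\lesssim\frac\eta n.$$
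Put $V=\sum_jV_j$. Let $X=(y,d)$ be a deterministic state with $\|X\|\lesssim1$, $s\gtrsim1$ and $|\tr(\Sigma V)-s^2|$ small. Then there is a function $R'$ on $\Omega$, depending on $z$ and having the law of $R_X$, such that
$$\E\big(\|y+z\|^2-\|y\|^2-\tr V\big)^2,\quad \E\|u^T(y+z)-R'\|_{L^2}^2,\quad \E\|\av{u\varphi_X(R')}-G_X-h_X\Sigma z\|^2$$
are all small.
\end{lemma}

\begin{proof}
\emph{Step 1: the norm.} We have $\sum_j\E\|\zeta_j\|^2\lesssim1$ and
$$\|y+z\|^2-\|y\|^2-\tr V=2\sum_j(y+z_{j-1})^T\zeta_j+\sum_j(\|\zeta_j\|^2-\tr Q_j)+\sum_j\tr(Q_j-V_j).$$
The first two sums are martingales with second moments $\lesssim\sum_j(\|V_j\|+\epsilon_j)$. The third has modulus at most $\sum_j\epsilon_j$. This proves the first assertion and shows that $\E\|z\|^4\lesssim1$. Similarly, for predictable complex matrices or row vectors $B_j$ with $\|B_j\|\lesssim1$,
\begin{align}
\E\Big\|\sum_jB_j\zeta_j\Big\|^2=\sum_j\E\tr(B_j^*B_jQ_j)\lesssim\frac1n\max_j\E\|B_j\|_*+\sum_j\epsilon_j. \label{eq:isometry}
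\end{align}

\emph{Step 2: characteristic functions.} Fix $\theta\in\R$. Call a quantity $\theta$-small if it is at most $(1+|\theta|)^{C_1}$ times a small one. Put $\widehat R=u^T(y+z)$ and $\chi=\av{e^{\ii\theta R_X}}$. We claim that
\begin{align}
\E\big|\av{e^{\ii\theta\widehat R}}-\chi\big|\quad\text{and}\quad \E\big\|\av{ue^{\ii\theta\widehat R}}-\av{ue^{\ii\theta R_X}}-\ii\theta\chi\Sigma z\big\| \label{eq:cf}
\end{align}
are $\theta$-small.

Let $Y_j=u^T\zeta_j$ and $v_j=\tr(\Sigma V_j)$; note that $\sum_jv_j^2\lesssim\eta$. By (R4),
$$\av{Y_j^2\min\{1,|Y_j|\}}\lesssim K\|\zeta_j\|^3+(K^{-1}+\eta)\|\zeta_j\|^2.$$
The sum $\sum_j\E\|\zeta_j\|^3$ is small by the Cauchy-Schwarz inequality. Hence $\ell=\sum_j\E\av{Y_j^2\min\{1,|Y_j|\}}$ is small. Define functions of the row by
$$\Phi_j=\exp\Big(\ii\theta u^T(y+z_j)-\frac{\theta^2}2\sum_{l>j}v_l\Big),\quad \Psi_j=\Phi_{j-1}e^{\theta^2v_j/2},\quad r_j=e^{\ii\theta Y_j}-1-\ii\theta Y_j.$$
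Then $|\Phi_j|,|\Psi_j|\le1$, the function $\Psi_j$ is predictable, and $\Phi_J=e^{\ii\theta\widehat R}$. Moreover, $\Phi_0$ differs from the average of $e^{\ii\theta R_X}$ over $g$ by a $\theta$-small amount. We have
$$\Phi_j-\Phi_{j-1}=\ii\theta\Psi_jY_j+\Psi_j(r_j-\E_{j-1}r_j)+\Psi_j\big(\E_{j-1}r_j+1-e^{-\theta^2v_j/2}\big).$$
For each row, the second terms are martingale differences. Their mean squares, averaged over the rows, have sum $\lesssim(1+\theta^4)\ell$. By Taylor's formula, the third term has modulus at most
$$\theta^2|u^TQ_ju-v_j|+\theta^4v_j^2+(\theta^2+|\theta|^3)\E_{j-1}\big[Y_j^2\min\{1,|Y_j|\}\big],$$
and $\av{|u^TQ_ju-v_j|}\le\kappa\epsilon_j+\eta n\|V_j\|$ by (R1) and (R3). Consequently,
$$\Phi_j=\Phi_0+M_j+Z_j,\qquad M_j=\ii\theta\sum_{l\le j}\Psi_lY_l,$$
where $\E\av{|Z_j|}$ is $\theta$-small uniformly in $j$. Also $\E\av{|Z_j|^2}\lesssim1+\theta^2$, because $\E\av{|M_j|^2}\lesssim\theta^2$. By (R4),
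$$\|\av{uZ_J}\|\lesssim K\av{|Z_J|}+(K^{-1}+\eta)^{1/2}\|Z_J\|_{L^2},$$
so $\E\|\av{uZ_J}\|$ is $\theta$-small.

Apply \eqref{eq:isometry} to the row vectors $\av{\Psi_lu^T}$. It shows that $\E|\av{M_j}|$ is $\theta$-small. Hence so are $\E|\av{\Phi_j}-\chi|$ and $\E|\av{\Psi_j}-\chi|$, and the first part of \eqref{eq:cf} follows. Next,
$$\av{uM_J}-\ii\theta\chi\Sigma z=\ii\theta\sum_jB_j\zeta_j,\qquad B_j=\av{\Psi_juu^T}-\chi\Sigma.$$
Here $\|B_j\|\lesssim1$, and $\|B_j\|_*\le n(2\eta+|\av{\Psi_j}-\chi|)$ by \eqref{eq:dual}. So \eqref{eq:isometry} proves the second part of \eqref{eq:cf}.

\emph{Step 3: the coupling.} Let $\widehat F$ and $F$ be the distribution functions of $\widehat R$ and $R_X$ on $\Omega$. By Plancherel's theorem,
$$\int(\widehat F-F)^2=\frac1{2\pi}\int\big|\av{e^{\ii\theta\widehat R}}-\av{e^{\ii\theta R_X}}\big|^2\frac{d\theta}{\theta^2}.$$
The ranges $|\theta|<1/K$ and $|\theta|>K$ contribute $\lesssim1/K$ in expectation, and \eqref{eq:cf} controls the rest. So $\E\int(\widehat F-F)^2$ is small. Let $R'$ have the law of $R_X$ and be monotonically coupled with $\widehat R$, using the second factor of $\Omega$ to split atoms. Then
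$$\av{|\widehat R-R'|}=\int|\widehat F-F|\le\Big(2K\int(\widehat F-F)^2\Big)^{1/2}+\frac{\av{\widehat R^2+R'^2}}K,$$
so $\E\av{|\widehat R-R'|}$ is small. Furthermore,
$$\|\widehat R-R'\|_{L^2}^2\le2K\av{|\widehat R-R'|}+4\av{\widehat R^2\mathbf{1}_{\{|\widehat R|>K\}}}+4\av{R'^2\mathbf{1}_{\{|R'|>K\}}}.$$
The last two terms have expectation $\lesssim K^{-1}+\eta$, by (R4), the bound $\E\|z\|^4\lesssim1$, and the Gaussian tail. This proves the second assertion.

\emph{Step 4: the drift.} The function $\varphi_X\mathbf{1}_{[-K,K]}$ is bounded by $\rho K$ and has total variation at most $4\rho K$. Let $\widetilde\varphi$ be its convolution with the centered normal density of standard deviation $K^{-3}$. The squared distance between these two functions in $L^2(\R)$ is $\lesssim K^{-1}$. Since $R_X$ has density at most $1/s\lesssim1$, the tail bound of Step 3 gives
\begin{align}
\|\widetilde\varphi(R_X)-\varphi_X(R_X)\|_{L^2}^2\lesssim K^{-1}+\eta. \label{eq:smooth}
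\end{align}
We can write $\widetilde\varphi(r)=\int e^{\ii\theta r}f(\theta)\,d\theta$ with $|f(\theta)|\le\rho K^2e^{-\theta^2/(2K^6)}$. Integrating \eqref{eq:cf} against $f$ gives
$$\E\big\|\av{u\widetilde\varphi(\widehat R)}-\av{u\widetilde\varphi(R_X)}-\av{\widetilde\varphi'(R_X)}\Sigma z\big\|\lesssim K^{C_1}\eta^{c_1}.$$
Gaussian integration by parts gives $\av{\widetilde\varphi'(R_X)}=\av{g\widetilde\varphi(R_X)}/s$. As $\widetilde\varphi$ has Lipschitz constant $\lesssim K^4$, Step 3 allows us to replace $\widehat R$ by $R'$. We then replace $\widetilde\varphi$ by $\varphi_X$ in all three terms, using \eqref{eq:smooth}. Thus $\|\av{u\varphi_X(R')}-G_X-h_X\Sigma z\|$ has small expectation. Its fourth moment is $\lesssim1$, so its second moment is small.
\end{proof}

\begin{pot}
Take $L=\max\{\kappa\rho,\eta^{-c}\}$, with $c$ to be chosen at the end, and put $t_k=k\alpha$. Let $T$ be the time at which $\|X_T\|=1/L$. Lemma \ref{lem:flow} gives $T\lesssim1$. Since $s_0\ge1/L$, it also gives $P(X_t)/\|X_t\|\lesssim1$. Hence $s_t\ge\bar d\gtrsim1$ and $h_t\lesssim1$ on $[0,T]$.

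Let $U(t,t')=\exp(-\Sigma\int_t^{t'}h_v\,dv)$. The equation for $d_j^2$ obtained from \eqref{eq:flow} is linear. In the eigenbasis of $\Sigma$ its solution is
\begin{align}
\mathrm{diag}(d_j(t)^2)=s_0^2U(0,t)^2+\int_0^tN_v^2\,U(v,t)^2\Sigma\,dv. \label{eq:variance}
\end{align}
So $d_j\lesssim1$, and it follows that $y_t$, $s_t$ and $N_t$ have Lipschitz constants $\lesssim1$ on $[0,T]$.

Put $D_k=e^k-e^{k+1}$ and $\omega_k=(D_k-\E^kD_k)/N(e^k)$. If $e^k=0$, define $\omega_k$ from the sample $\tau_k$ and a fixed unit vector instead. In both cases, Lemma \ref{lem:step} and homogeneity give
\begin{align}
D_k-\E^kD_k=N(e^k)\omega_k,\qquad \Big\|\E^k\omega_k\omega_k^T-\frac\alpha n\Sigma\Big\|_*+\E^k\|\omega_k\|^4\lesssim\alpha\eta^{1/5}. \label{eq:noise}
\end{align}
We compare $e^k$ with a linear process driven by the same noise:
$$z^0=s_0\gamma/\sqrt n,\qquad z^{k+1}=U(t_k,t_{k+1})z^k-N_{t_k}\omega_k,\qquad \Delta^k=e^k-y_{t_k}-z^k.$$

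Fix $k$ and $t\in[t_k,t_{k+1}]$ with $t\le T$. We have
$$z^k=U(0,t_k)z^0-\sum_{l<k}N_{t_l}U(t_{l+1},t_k)\omega_l.$$
Split $z^0$ into $n$ i.i.d.\ Gaussian summands, which are revealed before the samples. Then $z^k$ is the end point of a martingale as in Lemma \ref{lem:closure}. Indeed, for the Gaussian increments we take $V_j$ to be the exact covariance, of norm at most $n^{-2}$. For the others we take $\frac\alpha nN_{t_l}^2U(t_{l+1},t_k)^2\Sigma$ and use \eqref{eq:noise}. The matrix $nV$ is a Riemann sum for \eqref{eq:variance}, with error $\lesssim\alpha$ in the spectral norm. So Lemma \ref{lem:closure} applies to $z^k$ and $X_t$.

Let $R'$ be the function it provides, and put $R=u^Te^k$. Then
$$\big(G(e^k)-\av{u\varphi_{X_t}(R')}\big)^T(e^k-y_t-z^k)=\big\langle(w_{e^k}R-\varphi_{X_t}(R'))(R-u^T(y_t+z^k))\big\rangle.$$
We replace $u^T(y_t+z^k)$ by $R'$ on the right, and $\av{u\varphi_{X_t}(R')}$ by $\widehat G_t:=G_t+h_t\Sigma z^k$ on the left. The errors have small expectation, by Lemma \ref{lem:closure}, the Cauchy-Schwarz inequality and $\|e^k\|\le\|e^0\|$. Inequality \eqref{eq:mono} and the Lipschitz bounds now yield
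\begin{align}
\E(G(e^k)-\widehat G_t)^T\Delta^k\ge\E(N(e^k)-N_{t_k})^2-\text{(small)}. \label{eq:key}
\end{align}

If $t_{k+1}\le T$, Lemma \ref{lem:step} gives
$$\Delta^{k+1}=\Delta^k-\int_{t_k}^{t_{k+1}}(G(e^k)-\widehat G_t)\,dt-(N(e^k)-N_{t_k})\omega_k+f_k,$$
where $f_k$ is determined before $\tau_k$ is drawn and $\|f_k\|\lesssim\alpha\eta^{1/5}(\|e^k\|+\|z^k\|)$. Square this identity and take expectations. Up to $\alpha$ times a small quantity, the drift contributes at most $-2\alpha\E(N(e^k)-N_{t_k})^2$ by \eqref{eq:key}, and the noise contributes $\alpha\E(N(e^k)-N_{t_k})^2$ by \eqref{eq:noise}. Hence
$$\E\|\Delta^{k+1}\|^2\le\E\|\Delta^k\|^2+\alpha\cdot\text{(small)}.$$
Since $T\lesssim1$ and $\E\|\Delta^0\|^2=(s_0-\sigma)^2\le\eta^{2c}$, we obtain $\E\|\Delta^k\|^2\le\eta^{2c}+\text{(small)}$ whenever $t_k\le T$. By the first two assertions of Lemma \ref{lem:closure}, the quantity in the theorem is then at most $\mathcal{O}(\kappa\eta^{2c})$ plus a small term.

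At the last $k$ with $t_k\le T$, both $\|X_{t_k}\|$ and $(\E\|e^k\|^2)^{1/2}$ are therefore at most $2\eta^c$ plus a small term. Both are nonincreasing in $k$, and $\mathcal{W}(u^Te^k,R_X)\le\sqrt\kappa(\|e^k\|+\|X\|)$. So the same bound holds for all later $k$. Finally, a small term is at most $C_1(\kappa\rho)^{C_1}\eta^{c_1-cC_1}$. Choosing $c=\min\{1/4,c_1/(C_1+2)\}$ completes the proof.
\end{pot}

\section{The impact of the parameters and of the initial error}
\label{sec:impact}

In this section, we analyze \eqref{eq:flow}, first for a random initial error and then for an arbitrary one. Throughout, $A$ is $(\kappa,\eta)$-regular for the block size $\delta$, and $\varepsilon_*$ is as in Theorem \ref{th:main}, with $C$ enlarged if necessary.

\subsection{Random initial errors and the choice of $\beta$ and $\delta$}

Let $g_{(1)}^2\ge\cdots\ge g_{(\beta)}^2$ be the ordered squares of $\beta$ independent standard normal variables, and put
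$$\psi_{\beta,\delta}=\frac1\delta\sum_{j=1}^\delta\E g_{(j)}^2.$$
We use the standard threshold bound (cf.\ \cite{RU})
\begin{align}
\delta\psi_{\beta,\delta}\le\delta a^2+\beta\av{(g^2-a^2)_+},\qquad a\ge0. \label{eq:threshold}
\end{align}
Since $\av{(g^2-a^2)_+}\le2e^{-a^2/2}$, it gives $\E g_{(\delta)}^2\le\psi_{\beta,\delta}\le2\log\rho+2$. Conversely, for fixed $\epsilon\in(0,1)$ and large $\rho$, the number of squares above $(2-\epsilon)\log\rho$ is binomial with mean at least $\delta\rho^{\epsilon/4}$. By Chebyshev's inequality, it exceeds $\delta$ with probability tending to one. So $\E g_{(\delta)}^2$ and $\psi_{\beta,\delta}$ are both asymptotic to $2\log\rho$ as $\rho\to\infty$.

Define a curve that depends only on the spectrum of $\Sigma$:
$$\mathcal{E}(t)=\frac1n\sum_ja_j(t),\qquad \dot a_j=\lambda_j\Big(\sum_lq_la_l-2a_j\Big),\qquad a_j(0)=1.$$
Curves of this type describe sampling that ignores the residual \cite{PPAP}. We have $\lambda\mathcal{E}\le-\mathcal{E}'\le\kappa\mathcal{E}$, and $\mathcal{E}(t)=e^{-t}$ if $\Sigma=I$.

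\begin{theorem}
\label{th:random}
Let $A$ be $(\kappa,\eta)$-regular and $e^0\sim\mathcal{N}(0,I_n/n)$. Then, for every $k\ge0$,
$$\E\Big(\|e^k\|-\mathcal{E}(\delta\psi_{\beta,\delta}\,k/n)^{1/2}\Big)^2\le\varepsilon_*^2.$$
\end{theorem}

\begin{proof}
If $y=0$, then $G_X=0$ because $\varphi_X$ is odd. Also $N_X^2=\psi s^2$ and $h_X=\psi$. So the solution of \eqref{eq:flow} is $y_t=0$, $d_j(t)^2=a_j(\psi t)$, and Theorem \ref{th:main} gives the claim with $\psi$ in place of $\psi_{\beta,\delta}$.

Regard a standard Gaussian vector $\Gamma\in\R^m$ as a function on $[m]$. Then $\E N(\Gamma)^2=\psi_{\beta,\delta}$, and $\E\mathcal{W}(\Gamma,g)^2=\mathcal{O}(m^{-1/2})$ by \cite[Theorem 1]{FG}. Hence $|\sqrt\psi-\sqrt{\psi_{\beta,\delta}}|=\mathcal{O}(\sqrt\rho\,m^{-1/4})$, where $m^{-1/4}\le\eta^c$. Both numbers are at least $1$, and $t\,|(\sqrt{\mathcal{E}})'(t)|\le\kappa te^{-t/(2\kappa)}\le\kappa^2$. So the replacement can be absorbed in $\varepsilon_*$.
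\end{proof}

\begin{remark}[connection to RK, RBK and SKM]
Since $\psi_{\delta,\delta}=1$, the RK method with uniform sampling follows $\mathcal{E}(k/n)$, and uniformly random blocks follow $\mathcal{E}(\delta k/n)$. Greed changes only the speed along this curve. For the SKM method the factor is $\E\max_{i\le\beta}g_i^2$, even for the deterministic matrices in Remark \ref{rem:array}. Up to scaling, Theorem \ref{th:random} covers the common test setting in which $x^0=0$ and $x^\star$ is a Gaussian vector.
\end{remark}

\begin{corollary}
\label{cor:xi}
Consider a sequence of problems as in Theorem \ref{th:random} with $\kappa\beta^3\varepsilon_*\to0$, and any iteration numbers $k$ with $\mathcal{E}(\delta\psi_{\beta,\delta}k/n)\ge\varepsilon_*$. Then the dynamic range \eqref{eq:xi} satisfies
$$\xi_k\,\frac{\E g_{(\delta)}^2}{\beta}\to1\quad\text{in probability}.$$
\end{corollary}

\begin{proof}
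Let $\widetilde W(t)$ be $m$ times the probability that the row of rank $\lceil mt\rceil$ is the $\delta$th in the sample, and put $M(R)^2=\int_0^1\widetilde WQ_R^2$. Then $\xi_k=\beta\|R\|_{L^2}^2/M(R)^2$ for $R=u^Te^k/s_{k\alpha}$. The assumption on $k$ gives $s_{k\alpha}^2\ge\varepsilon_*/(2\kappa)$ eventually. So Theorem \ref{th:main} shows that $\E\mathcal{W}(R,g)^2\le2\kappa\varepsilon_*$.

Since $\widetilde W\le\beta$, the functional $M$ is $\sqrt\beta$-Lipschitz for $\mathcal{W}$. As in the previous proof, $M(g)=(\E g_{(\delta)}^2)^{1/2}+\mathcal{O}(\sqrt\beta\,m^{-1/4})$. Finally, $\E g_{(\delta)}^2\ge1/(8\beta^2)$, because all $\beta$ variables exceed $1/(2\beta)$ in modulus with probability at least $1/2$. All relative errors are thus $\mathcal{O}((\kappa\beta^3\varepsilon_*)^{1/2})$ in probability.
\end{proof}

\begin{remark}[connection to the dynamic range conjecture]
In this regime, $\xi_k$ is asymptotic to $\beta/(2\log(\beta/\delta))$ as $\beta/\delta\to\infty$. So the order conjectured in \cite{ZL} is correct when $\delta\le\beta^{1-\epsilon}$ for a fixed $\epsilon>0$, and it is too small when $\beta/\delta$ is a large constant and $\beta\to\infty$. For Gaussian matrices, Lemma \ref{lem:examples} and rotation invariance extend the conclusion to every fixed $e^0\ne0$.
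\end{remark}

Suppose now that only the sampled residuals are evaluated, at unit cost each, and that the block solve costs $\mu>0$ per selected row. By Theorem \ref{th:random}, the work needed to reach the point $\mathcal{E}(t)$ of the error curve is $nt\,\mathcal{C}(\beta,\delta)$, where
$$\mathcal{C}(\beta,\delta)=\frac{\beta+\mu\delta}{\delta\psi_{\beta,\delta}}.$$
The best parameters therefore depend neither on the regular matrix nor on $t$.

\begin{corollary}
\label{cor:opt}
Let $a>0$ be the unique solution of $a^2=\mu\av{(g^2-a^2)_+}$. Then $\inf_{\beta,\delta}\mathcal{C}(\beta,\delta)=\mu/a^2$, and the infimum is approached as $\delta\to\infty$ with $\delta/\beta\to\Pr(|g|>a)$. Moreover, $\mathcal{C}$ is quasiconvex in each parameter when the other is fixed.
\end{corollary}

\begin{proof}
By \eqref{eq:threshold}, $\delta\psi_{\beta,\delta}\le(a^2/\mu)(\beta+\mu\delta)$. In the stated limit, the law of large numbers gives
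$$\delta\psi_{\beta,\delta}/\beta\to\av{g^2\mathbf{1}_{\{|g|>a\}}}=a^2\Pr(|g|>a)+a^2/\mu,$$
so the bound is attained in the limit. Increasing $\delta$ by one adds $\E g_{(\delta+1)}^2$ to $\delta\psi_{\beta,\delta}$. Increasing $\beta$ by one adds $\E(g^2-g_{(\delta)}^2)_+$, with $g$ independent. These increments decrease, so $\mathcal{C}$ is an affine function divided by a positive concave one in each parameter.
\end{proof}

The last assertion agrees with the U-shaped computing times reported in \cite{ZL}. It remains true if a fixed cost per iteration is added.

\subsection{Arbitrary initial errors}

One might expect the sampling noise to make every residual Gaussian after a while, and so to restore the gain $\psi$. The next theorem rules this out. By \eqref{eq:means} and (R2), $\alpha N(e^0)^2$ is the expected decrease of the squared error in the first iteration, up to a factor $1+\mathcal{O}(\eta)$.

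\begin{theorem}
\label{th:16}
Let $A$ be $(\kappa,\eta)$-regular, let $e^0$ be any unit vector, and put $\nu=N(e^0)$. Then, for every $k\ge0$,
$$\big(\E\|e^k\|+\varepsilon_*\big)^2\ge\Big(1+\frac{\nu^2}\psi\Big)^{-2}\exp(-16\alpha\nu^2k).$$
\end{theorem}

\begin{proof}
Let $X_t$ be the solution in Theorem \ref{th:main} with $\sigma=0$, and put $r=\nu/\sqrt\psi$. As $r\ge(\kappa\rho)^{-1/2}$, we may assume $s_0=\eta^c\le r$; otherwise $\varepsilon_*\ge1$ and there is nothing to prove. Introduce the comparison state $X^\circ=(e^0,(r,\ldots,r))$. It satisfies $\|X^\circ\|^2=1+r^2$ and $N_{X^\circ}\le\nu+r\sqrt\psi=2\nu$. Put
$$v_t=\frac{N_t}{\|X_t\|},\qquad f_t=\frac{X_t\cdot X^\circ}{\|X_t\|},\qquad T_1=\inf\big\{t\ge0:P(X_t)\le4\nu\sqrt\psi\,\|X_t\|\big\}.$$
Then $\|X_t\|^2\ge\exp(-\int_0^tv^2)$ and $f_t\le\sqrt{1+r^2}$. Also $f_0=(1+rs_0)/\sqrt{1+s_0^2}\ge1$.

Firstly, let $t<T_1$. Convexity and homogeneity give $X^\circ\cdot\nabla N_X\le2\nu$. The arithmetic-geometric mean inequality gives $X^\circ\cdot\nabla\log\bar d=r\sum_jq_j/d_j\ge r/\bar d$. So, by \eqref{eq:gradient},
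$$\dot X_t\cdot X^\circ\ge-2\nu N_t+\frac r2P(X_t)\ge-2\nu N_t+2\nu^2\|X_t\|.$$
It follows that
$$\dot f\ge\tfrac12fv^2-2\nu v+2\nu^2=\tfrac12(v-2\nu)^2+\tfrac12(f-1)v^2.$$
Hence $f\ge1$ on $[0,T_1)$, and
\begin{align}
\int_0^{T_1}(v-2\nu)^2\,dt\le2\big(\sqrt{1+r^2}-1\big)\le\nu^2/\psi. \label{eq:early}
\end{align}
Moreover, $(\log f)'\ge v^2/2-2\nu v\ge v^2/4-4\nu^2$. Therefore, for finite $t\le T_1$,
\begin{align}
\int_0^tv^2\le16\nu^2t+2\log(1+r^2). \label{eq:total}
\end{align}

Secondly, let $t\ge T_1$. Since $P/\|X\|$ is nonincreasing and $\bar d\le s$,
\begin{align}
N_t^2=P(X_t)\,\bar d\le4\nu\sqrt\psi\,s_t\|X_t\|. \label{eq:late}
\end{align}
As $\sqrt\psi\,s_t\le N_t$, we get $v_t\le4\nu$. So \eqref{eq:total} holds for all $t$, and Theorem \ref{th:main} completes the proof.
\end{proof}

\begin{remark}[connection to one-step bounds]
Let $\nu_*=\min_{\|x\|=1}N(x)$. By \eqref{eq:means} and (R2), every initial guess satisfies
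$$\E\|e^k\|^2\le\Big(1-\frac{\alpha\nu_*^2}{1+\eta}\Big)^k\|e^0\|^2.$$
Theorem \ref{th:16} shows that this exponent is correct within a factor $16(1+\eta)$ for each regular matrix, up to the prefactor and the accuracy $\varepsilon_*$. For example, suppose that all entries of one column of $\sqrt nA$ have modulus at most $B$, and let $e^0$ be the corresponding coordinate vector. Then $\nu\le B$, so the rate is at most $16B^2\delta/n$, a bound that does not grow with $\beta$.
\end{remark}

In the other direction, the noise guarantees a gain that is absent from the one-step bound. We need the following estimate.

\begin{lemma}
\label{lem:large}
For $0<\epsilon<1$ and $\kappa\ge2$, if $\rho$ is large enough and $\eta$ is small enough in terms of $\epsilon$ and $\kappa$, then $\psi\ge\epsilon^{-2}$ and every state satisfies
\begin{align}
N_X\ge(1-\epsilon)\big(\sqrt\lambda\,\|X\|+s\sqrt\psi\big). \label{eq:large}
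\end{align}
\end{lemma}

\begin{proof}
Let $a=\|u^Ty\|_{L^2}$ and $\epsilon'=\epsilon/4$. By (R1) and (R4), there is $K=K(\epsilon,\kappa)$ such that the rows with $|u^Ty|>Ka$ contribute at most $\epsilon'a^2/2$ to $a^2$. Hence a fraction at least $p=\epsilon'/(2K^2)$ of the rows satisfy $|u^Ty|\ge(1-\epsilon')a$. For large $\rho$, the variable $g$ has a prescribed sign and modulus at least $(1-\epsilon')\sqrt{2\log\rho}$ with probability at least $\rho^{\epsilon'-1}$. So
$$|R_X|\ge(1-\epsilon')\big(a+s\sqrt{2\log\rho}\big)$$
on a set of measure at least $M/\rho$, where $M=p\rho^{\epsilon'}\to\infty$.

The integral $\int_0^{M/\rho}W$ is at least the probability that the sample contains $\delta$ or more of the first $\lfloor mM/\rho\rfloor$ rows. Their number is hypergeometric, with mean at least $(M-1)\delta$ and variance at most its mean. By Chebyshev's inequality, the integral tends to $1$. Thus $N_X\ge(1-2\epsilon')(a+s\sqrt{2\log\rho})$ for large $\rho$. Taking $y=0$ shows that $\psi\to\infty$. The claim now follows from $a+s\ge\sqrt\lambda\|X\|$ and from $\psi\le2\log\rho+2$, which is proved as in \eqref{eq:threshold}.
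\end{proof}

\begin{theorem}
\label{th:4}
Let $0<\varepsilon<1$ and $\kappa\ge2$. There is $\rho_0(\varepsilon,\kappa)$, and for each $\rho\ge\rho_0$ there is $\eta_0(\varepsilon,\kappa,\rho)>0$, with the following property. If $\beta/\delta=\rho$ and $A$ is $(\kappa,\eta)$-regular with $\eta\le\eta_0$, then, for every $x^0$ and every $k\ge0$,
$$\E\|x^k-x^\star\|^2\le(1+\varepsilon)\exp\Big(-(4-\varepsilon)\,\delta\,\frac{\lambda_{\min}(A^TA)}{\|A\|_F^2}\,k\Big)\|x^0-x^\star\|^2.$$
If in addition $\|e^0\|=1$ and $N(e^0)^2=\lambda$, then $(\E\|e^k\|+\varepsilon_*)^2\ge(1-\varepsilon)e^{-(4+\varepsilon)\alpha\lambda k}$ for every $k$.
\end{theorem}

Note that $\alpha\lambda=\delta\lambda_{\min}(A^TA)/\|A\|_F^2$. The additional assumption holds for the coordinate vectors and the matrices of Remark \ref{rem:array}. So the constant $4$ is sharp.

\begin{proof}
Apply Lemma \ref{lem:large} with $\epsilon$ small in terms of $\varepsilon$, and let $\|e^0\|=1$. Put
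$$\vartheta=\frac{1-\epsilon}{1+3\epsilon},\qquad B_t=\frac{\sqrt\psi\,\min_jd_j(t)}{\sqrt\lambda\,\|X_t\|}.$$
Suppose that $B_t\le\vartheta$, and let $j$ attain the minimum. Then $d_j\le s$, so \eqref{eq:large} gives $N_t\ge2(1+\epsilon)\sqrt\psi\,d_j$, and \eqref{eq:basic} gives $h_td_j\le\sqrt\psi\,N_t$. By \eqref{eq:flow}, $\dot d_j\ge\epsilon\lambda\sqrt\psi\,N_t$. Since $N_t\ge\sqrt\lambda\|X_t\|$ and $\|X_t\|$ decreases, the right derivative of $B_t$ is at least $\epsilon\lambda\psi$. As $\psi\ge\epsilon^{-2}$, it follows that $B_t\ge\vartheta$ for all $t\ge\epsilon/\lambda$. For such $t$, \eqref{eq:large} gives $N_t^2\ge(4-\mathcal{O}(\epsilon))\lambda\|X_t\|^2$.

Let $k_0=\lceil1/(\alpha\lambda)\rceil$, so that $1\le\alpha\lambda k_0\le2$. If $\eta_0$ is small enough, Theorem \ref{th:main} now yields
$$\E\|e^k\|^2\le(1+\mathcal{O}(\epsilon))\,e^{-4\alpha\lambda k}\|e^0\|^2,\qquad 0\le k\le k_0,$$
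for every deterministic $e^0$. By the Markov property, we can apply this bound conditionally on each successive stretch of $k_0$ iterations. There are at most $1+\alpha\lambda k$ stretches up to iteration $k$, and the first claim follows.

For the second claim, we use the proof of Theorem \ref{th:16} with $\nu=\sqrt\lambda$. For $t\ge T_1$, \eqref{eq:late} and \eqref{eq:large} give $v^2\le4\nu(v/(1-\epsilon)-\nu)$. Since $v\le4\nu$, this implies $(v-2\nu)^2=\mathcal{O}(\epsilon)\lambda$. Together with \eqref{eq:early}, we obtain $\int_0^t(v-2\nu)^2\le\epsilon^2+\mathcal{O}(\epsilon)\lambda t$ for all $t$. By Minkowski's inequality, $\int_0^tv^2\le(4+\mathcal{O}(\sqrt\epsilon))\lambda t+\mathcal{O}(\epsilon)$, and Theorem \ref{th:main} completes the proof.
\end{proof}

\section{Concluding remarks}
\label{sec:end}

For regular matrices, the RB-SKM method is governed by the gradient flow of the convex function $P$. To accuracy $\varepsilon_*$, a random initial error receives the Gaussian gain from greed, whatever the matrix, while the worst initial error receives at most $16$ times the worst one-step gain.

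The constants in Theorem \ref{th:main} are not optimized, and the theorem is informative only when $\kappa\beta/\delta$ and the reciprocal of the tolerance are below a small power of $1/\eta$. In particular, it does not cover the Motzkin method with $\beta=m$ and $\delta=1$, nearly square systems, or the very ill-conditioned test matrices in \cite{ZL}. These cases and the extension to inconsistent systems are not treated here. We also do not know whether $16$ is the best constant in Theorem \ref{th:16}, or whether that bound persists below the accuracy $\varepsilon_*$.

\end{document}
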